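\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\B}{\mb{B}}
\newcommand{\bC}{\mb{C}}
\newcommand{\bG}{\mb{G}}
\newcommand{\I}{\mb{I}}
\newcommand{\M}{\mb{M}}
\newcommand{\N}{\mb{N}}
\newcommand{\bU}{\mb{U}}
\newcommand{\X}{\mb{X}}
\newcommand{\bc}{\mb{c}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\hPhi}{\widehat{\Phi}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Var}{Var}

\title{Learning DAGs with Few Root Causes:\\ Exact Relaxation, Few Samples, and Noise}
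\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a weighted directed acyclic graph (DAG) on $d$ nodes from a linear structural equation model whose inputs, the root causes, are sparse. Misiakos, Wendler and P\"uschel proved that the true DAG minimizes the $L^0$-norm of the root causes, given exponentially many noise-free samples. Their method SparseRC minimizes an $L^1$ relaxation, to which their theorem does not apply. We prove that this relaxation is exact whenever the density of the root causes is below $1-1/\sqrt2\approx0.29$. For every DAG, whatever its degrees and weights, $O(d)$ samples make the true DAG the unique global minimizer of the $L^q$ loss, for any given $q\in[0,1]$. For DAGs with bounded degrees, weights and variances, $O(\log d)$ samples suffice for the regularized SparseRC objective. Both orders are optimal. In the second setting the minimizer is also stable under arbitrary input and measurement noise of a size that does not depend on $d$.
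\end{abstract}

\section{Introduction}

We address the task of recovering a weighted directed acyclic graph (DAG) from samples of the values at its $d$ nodes. In a linear structural equation model (SEM), each value is a weighted sum of the values at the parents plus an input. If the inputs are independent and non-Gaussian, the distribution of the data determines the DAG \citep{shimizu}. A common way to estimate it is to minimize a loss over all acyclic matrices \citep{zheng}. This is only justified if the minimizer on a finite dataset is the true DAG, or close to it.

\citet{mwp} call the inputs \emph{root causes} and assume that few of them are nonzero. Their main theorem says that the true DAG is then the one that explains the data with the fewest nonzero root causes. The theorem has three restrictions. First, its proof needs every support pattern of a certain size to occur more than $2^{3d-2}d(d-1)$ times. Second, it concerns the $L^0$-norm, while their method SparseRC minimizes a regularized $L^1$-norm. Third, it excludes the two kinds of noise in their model. The authors list the lack of a guarantee under noise among their limitations.

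In this paper we lift these restrictions. We first show that mixing sparse root causes has a cost in every $L^q$ loss with $q\le1$. We then show that no acyclic matrix can make up for this cost by permuting or rescaling the root causes.

\mypar{Contributions} We prove the following, where $p$ is the probability that a root cause is nonzero.
\begin{itemize}
\item A Khinchin-type inequality holds for sparse random variables that need not be symmetric or centered, and its range of $p$ is sharp (Lemma~\ref{lem:khinchin}).
\item With $O(d)$ samples, every DAG is the unique global minimizer of the $L^q$-norm of its root causes (Theorem~\ref{th:all}). The case $q=0$ improves the theorem of \citet{mwp} from exponential to linear sample size, for every $p\in(0,1)$. The case $q=1$ shows that the $L^1$ relaxation is exact for $p<1-1/\sqrt2$.
\item For well-scaled DAGs of in-degree $s$, the regularized SparseRC objective is exact with $O(s\log d)$ samples. No lower bound on the weights is needed (Theorem~\ref{th:sparse}(a)).
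\item With the same number of samples, the error is at most proportional to the noise, which may be adversarial. If a weight threshold is included in the constraints, all edges are recovered at a noise level independent of $d$ (Theorem~\ref{th:sparse}(b)).
\item The orders $d$ and $\log d$ cannot be improved, and the density bound $0.29$ for $q=1$ cannot be raised to $0.37$ (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Linear SEMs with Sparse Root Causes}

We recall the model, fix notation, and illustrate the main difficulty with an example.

\mypar{Notation} The $j$th column of a matrix $\mb Y$ is $\mb Y_j$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $q\in[0,1]$ we set $\|\mb Y\|_q^q=\sum_{i,j}|y_{ij}|^q$, with $0^0=0$, so that $q=0$ counts nonzero entries. The vector $w_{-j}$ is $w$ with its $j$th entry set to zero, and $\off(w)=\min_j\|w_{-j}\|$ is the distance from $w$ to the nearest coordinate axis. The minimum is attained at an entry of largest magnitude.

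\mypar{DAG} Let $d\ge2$, and let $\DD$ be the set of real $d\times d$ matrices whose nonzero entries are the edges of an acyclic graph. The true DAG is $\A\in\DD$, where $a_{ij}$ is the weight of the edge $i\to j$. Its reflexive-transitive closure is $\bU=\I+\A+\dots+\A^{d-1}=(\I-\A)^{-1}$.

\mypar{Linear SEM} Following \citet{mwp}, the $n$ samples are the rows of
\begin{equation}\label{eq:model}
\X=(\bC+\N_c)\,\bU+\N_x .
\end{equation}
Here $\bC\in\RR^{n\times d}$ holds the root causes, $\N_c$ is input noise, and $\N_x$ is measurement noise. A candidate $\B\in\DD$ explains the data with the root causes $\X(\I-\B)$.

\mypar{Few root causes} The entries of $\bC$ are independent copies of a random variable $\xi\in[-1,1]$, and
\[
p=\PP(\xi\neq0)\in(0,1),\qquad \nu=\EE|\xi| .
\]
Note that $\EE\xi^2\le\nu$. The law of $\xi$ is otherwise arbitrary. \citet{mwp} take the nonzero values to be uniform on $[0,1]$, which gives $\nu=p/2$, and use $p=0.1$ by default.

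\begin{definition}[Margin]\label{def:margin}
For $q\in[0,1]$ the \emph{margin} is $\gamma=2^{1-q/2}(1-p)-1$. If $q=0$ and $\xi$ has no atom other than $0$, we set $\gamma=1-p$ instead.
\end{definition}

Always $\gamma<1$. The margin is positive if $p<1-2^{q/2-1}$. In particular it is positive for all $q\in[0,1]$ if $p<1-1/\sqrt2$.

\mypar{Example: Reversing a chain} Let $\A$ be the chain $1\to2\to\dots\to d$ with weights $a_1,\dots,a_{d-1}$, and assume no noise. Let $\B$ be the reversed chain with weights $1/a_j$. Its root causes at node $j<d$ are $\X_j-\X_{j+1}/a_j=-\bC_{j+1}/a_j$. Every edge of $\B$ is wrong, yet $d-1$ of its $d$ columns of root causes are as sparse as the true ones. If $|a_j|>1$, they even have a smaller $L^1$-norm. Hence $\A$ cannot be shown to be optimal by comparing the two losses node by node.

\section{Recovering the DAG}

We first state the inequality on which both theorems rest. Then we treat arbitrary DAGs without noise, sparse DAGs with noise, and lower bounds.

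\subsection{The cost of mixing root causes}

Let $\bc$ be a random row of $\bC$ and let $m=\EE|\xi|^q$, so that $m\ge\nu$. For $w\in\RR^d$ define
\[
\Phi(w)=\frac1m\,\EE|\bc w|^q .
\]

\begin{lemma}\label{lem:khinchin}
Let $q\in[0,1]$ and $\gamma\ge0$. Then $\Phi(w)\ge\|w\|^q+\gamma\off(w)^q$ for all $w\in\RR^d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:khinchin}.
\end{proof}

The range $p\le1-2^{q/2-1}$ is sharp. For $\xi\in\{0,1\}$ and $w=e_1-e_2$ we have $\Phi(w)=2(1-p)$, which is less than $\|w\|^q$ for every larger $p$.

\subsection{$L^q$ minimization and global minimizer}

For noise-free data $\X=\bC\bU$, consider the problem
\begin{equation}\label{eq:Lq}
\min_{\B\in\DD}\ \|\X(\I-\B)\|_q^q .
\end{equation}
For $q=0$ this is the problem analyzed by \citet{mwp}. For $q=1$ it is SparseRC without the regularizer.

\begin{theorem}\label{th:all}
There is an absolute constant $c_0$ with the following property. Let $q\in[0,1]$, $\gamma>0$ and $\delta\in(0,1)$, and suppose that
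\begin{equation}\label{eq:n}
n\ \ge\ \frac{c_0L}{\gamma^2\nu}\Big(d+\sqrt d\,\log\frac1\delta\Big),
\qquad\text{where } L=\begin{cases}1,&q=1,\\ \log\frac{2}{\gamma\nu},&q<1.\end{cases}
\end{equation}
Then, with probability at least $1-\delta$ over $\bC$, the following holds simultaneously for all $\A\in\DD$. For $\X=\bC(\I-\A)^{-1}$, the matrix $\A$ is the unique global minimizer of \eqref{eq:Lq}. It is also the unique global minimizer over $\DD$ of the product $\prod_j\|\X_j-\X\B_j\|_q^q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

For uniform values and a fixed margin, the $L^1$ relaxation is thus exact with $O(d/p)$ samples. The bound does not depend on the degrees, the weights or the condition number of the DAG.

The product form is insensitive to the units of the data. If $\X$ is replaced by $\X\mb S$ with $\mb S$ diagonal and invertible, its minimizer becomes $\mb S^{-1}\A\mb S$, which has the same edges as $\A$. It therefore also applies to standardized data.

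\subsection{The SparseRC objective with noise}

We now take $q=1$, so that $\gamma=\sqrt2(1-p)-1$, and return to the full model \eqref{eq:model}. SparseRC minimizes
\begin{equation}\label{eq:F}
F(\B)=\frac1{2n}\|\X(\I-\B)\|_1+\lambda\|\B\|_1
\end{equation}
over $\DD$. For the following class of DAGs, the regularizer allows far fewer samples than nodes.

\begin{definition}
Let $s,K\ge1$. The DAG $\A$ is \emph{$(s,K)$-bounded} if each node has at most $s$ parents, $\|\I-\A\|\le K$, and $\|\bU_j\|\le K$ for all $j$.
\end{definition}

The last condition says that the noise-free value at each node has variance at most $K^2\Var\xi$. So $K$ is bounded whenever the degrees, the weights and these variance ratios are. Weights above $1$ and arbitrarily small weights are allowed. We set
\[
\lambda_0=\frac{\gamma\nu}{1200K^3\sqrt s},\qquad \Gamma=\frac{160K^3}{\gamma\nu}.
\]
The total noise in the data is $\N=\N_c\bU+\N_x$. The noise level at node $j$ is
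\[
\eta_j=\frac1n\big\|\big(\N_c+\N_x(\I-\A)\big)_j\big\|_1 .
\]
The average of the $\eta_j$ is the noise measure in the few root causes assumption of \citet{mwp}. Finally, $\DD_\omega$ is the set of matrices in $\DD$ whose nonzero entries have magnitude at least $\omega>0$.

\begin{theorem}\label{th:sparse}
Let $p<1-1/\sqrt2$, let $\A$ be $(s,K)$-bounded, and let $0<\lambda\le\lambda_0$ and $\delta\in(0,1)$. Suppose that
\begin{equation}\label{eq:n2}
n\ \ge\ \frac{64K^2\nu}{\lambda^2}\log\frac{8d^2}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$ over $\bC$, the following holds for all noise matrices $\N_c,\N_x$ with $\max_j\|\N_j\|_1/n\le\lambda$.
\begin{enumerate}
\item[(a)] Every $\B\in\DD$ satisfies
\[
\sum_{j=1}^d\|\B_j-\A_j\|\ \le\ \Gamma\Big(F(\B)-F(\A)+\sum_{j=1}^d\eta_j\Big).
\]
In particular, without noise $\A$ is the unique global minimizer of $F$ over $\DD$.
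\item[(b)] Suppose that $\A\in\DD_\omega$ and $\Gamma\max_j\eta_j<\omega$. Then every global minimizer $\B$ of $F$ over $\DD_\omega$ has exactly the edges of $\A$, and $\|\B_j-\A_j\|\le\Gamma\eta_j$ for all $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

Minimizers exist, since $F$ is continuous and coercive and both feasible sets are closed. For $\lambda=\lambda_0$, the sample size \eqref{eq:n2} is
\[
O\Big(\frac{K^8}{\gamma^2}\cdot\frac{s\log(d/\delta)}{\nu}\Big).
\]

\mypar{Noise} The noise in Theorem~\ref{th:sparse} may depend on $\bC$ in any way. In the experiments of \citet{mwp} its entries are independent centered Gaussians with standard deviation $\sigma$. In that case each column of $\N$ and of $\N_c+\N_x(\I-\A)$ has independent Gaussian entries of variance at most $2K^2\sigma^2$. Their mean magnitudes are all below $2K\sigma$ with high probability, once $n$ exceeds a constant multiple of $\log d$. Both noise conditions then hold if $2K\sigma<\min(\lambda,\omega/\Gamma)$, which does not involve $d$.

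\mypar{Thresholding} Part (b) includes the threshold in the feasible set, whereas SparseRC thresholds after optimizing. Part (a) covers the latter procedure. If $\A\in\DD_\omega$ and $F(\B)\le F(\A)$, then discarding the entries of $\B$ of magnitude below $\omega/2$ leaves at most $2\Gamma\sum_j\eta_j/\omega$ nodes with a wrong parent set.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Assume that there is no noise.
\begin{enumerate}
\item[(a)] If $n\le d-2$, then $\A$ is not the unique minimizer of \eqref{eq:Lq}.
\item[(b)] Let $p\le1/2$. Any estimator that recovers the edges of each $(1,2)$-bounded DAG with probability at least $1/2$ needs $n\ge\frac1{2p}\log(\lfloor d/2\rfloor/2)$.
\item[(c)] Let $q=1$, $\xi\in\{0,1\}$ and $p>(\sqrt3-1)/2\approx0.366$. There is a DAG that, with probability tending to $1$ as $n\to\infty$, does not minimize \eqref{eq:Lq}.
\end{enumerate}
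\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

So Theorem~\ref{th:all} is optimal in $d$. For uniform values and fixed $s,K,\gamma$, Theorem~\ref{th:sparse} is optimal in both $d$ and $p$.

\section{Related work}

\mypar{Absolute error scores} The closest work is that of \citet{mwp}. Its successor SpinSVAR \citep{spinsvar} models the inputs of a time series as Laplacian. The absolute error is then a likelihood, and the resulting estimator is shown to be asymptotically consistent. \citet{marcedes} use the mean absolute residual as a score for non-Gaussian SEMs. We know of no earlier finite-sample theorem showing that the SparseRC objective is exact for sparse root causes, or stable under the noise in \eqref{eq:model}.

\mypar{High-dimensional DAG learning} \citet{loh} show that the true DAG minimizes the expected squared loss when the input variances are equal. We share with them the use of $\det(\I-\B)=1$. Global minimizers of penalized Gaussian scores are analyzed by \citet{vdg} and \citet{aragam}. The edges of sparse DAGs can be learned from fewer samples than nodes under equal variances \citep{ghoshal,gao} or non-Gaussianity \citep{wang}, and logarithmic sample sizes are known there. These edge recovery guarantees need a lower bound on the signal strength and do not treat adversarial or measurement noise. They also do not give the weights exactly.

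\mypar{Dictionary learning} The equation $\X=\bC\bU$ is a complete dictionary learning problem. For symmetric coefficient laws, \citet{spielman} prove that the sparsest factorization is unique given $O(d\log d)$ samples. A polynomial bound for $q=0$ is therefore essentially known for such laws. Local optimality for $L^1$ objectives is studied by \citet{wuyu}.

\citet{hu} prove global optimality for a volume criterion with $L^1$ constraints, with order $d\log d$ Bernoulli--Gaussian samples. \citet{bliss} extend the criterion to linear systems. From this work we take the idea of bounding $\|\bC w\|_1$ below by a Euclidean norm and applying Hadamard's inequality. For $q=1$, the product in Theorem~\ref{th:all} is their criterion restricted to DAGs, and Lemma~\ref{lem:empirical} verifies their scattering condition with $O(d)$ samples and without symmetry. The sums \eqref{eq:Lq} and \eqref{eq:F} need further arguments, because a wrong DAG can profit from rescaling the root causes.

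\mypar{Khinchin inequalities} For symmetric $\xi$ with $p\le1/2$ and $q=1$, \citet{havrilla} prove $\Phi(w)\ge\|w\|$ by the Fourier method of \citet{haagerup}. We use that method and their convexity step. Lemma~\ref{lem:khinchin} removes the symmetry assumption, which fails for nonnegative root causes, and adds the remainder term that yields uniqueness and stability.

\mypar{Sparse regression} Splitting the samples according to the support of the error, as in \eqref{eq:split} below, is standard in decoding by linear programming \citep{candes}. Our treatment of the regularizer follows the usual analysis of $L^1$-penalized median regression \citep{belloni}.

\section{Limitations}

Our results concern global minimizers and points with a near-optimal objective value. We do not prove that a gradient method finds such points, and we report no experiments. The constants are not optimized and are too large to certify the particular experiments of \citet{mwp}. The noise guarantee is for $(s,K)$-bounded DAGs only, and we do not claim that its dependence on $s$ and $K$ is optimal. The root causes are assumed to be independent and identically distributed. Finally, the largest density up to which the $L^1$ relaxation is exact for all laws lies between $0.292$ and $0.367$, and we do not determine it.

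\section{Conclusion}

With few root causes, the true DAG is the unique minimizer of the $L^0$ loss, of its $L^1$ relaxation, and of the losses in between. A linear number of samples suffices for arbitrary DAGs. For sparse, well-scaled DAGs the SparseRC objective needs only a logarithmic number, and it tolerates input and measurement noise whose size is independent of the number of nodes.

\appendix

\section{The Cost of Mixing Root Causes}\label{app:khinchin}

We start with two elementary inequalities that are used throughout. Let $\sigma_j(\bc)=1$ if $c_j=0$ and $\sigma_j(\bc)=-1$ otherwise, so that $\EE\sigma_j=1-2p$. Since $|\cdot|^q$ is subadditive,
\begin{equation}\label{eq:split}
|\bc w|^q\ \ge\ |c_jw_j|^q+\sigma_j(\bc)\,|\bc w_{-j}|^q .
\end{equation}
Next, if $q>0$ and $\gamma\ge0$, then
\begin{equation}\label{eq:two}
x^q+(1-2p)y^q\ \ge\ (x^2+y^2)^{q/2}+\gamma y^q\qquad\text{for } x\ge y\ge0 .
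\end{equation}
Indeed, the convex function $t\mapsto(1+t^{2/q})^{q/2}$ lies below its chord on $[0,1]$. This gives $(x^2+y^2)^{q/2}\le x^q+(2^{q/2}-1)y^q$. Moreover, $1-2p-(2^{q/2}-1)=2^{q/2}\gamma\ge\gamma$.

We also need an integral inequality. For $q=1$ it is due to \citet{haagerup}. We give a short proof for all $q\le1$.

\begin{lemma}\label{lem:J}
Let $0<q\le1$ and $J(a)=\int_0^\infty(1-|\cos t|^{2a})\,t^{-1-q}\,dt$. Then $J(a)\ge a^{q/2}J(1)$ for $a\ge1$.
\end{lemma}
\begin{proof}
By dominated convergence it suffices to treat $q<1$. Let $Z$ be standard Cauchy, so that $\EE|Z|^q<\infty$. We use the classical description of the wrapped Cauchy law: for $y>0$, the variables
\[
e^{2iyZ}\qquad\text{and}\qquad\frac{1+iZ\tanh y}{1-iZ\tanh y}
\]
have the same law on the unit circle. To see this, note that both have $k$th moment $e^{-2ky}$ for all integers $k\ge0$. For the second variable this follows from the Poisson formula, because as a function of $Z$ it is bounded and analytic in the upper half-plane and equals $e^{-2y}$ at $i$.

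Taking real parts shows that $\cos^2(yZ)$ has the law of $(1+Z^2\tanh^2y)^{-1}$. Therefore
\[
\EE|Z|^q\,J(a)=\int_0^\infty\EE\big[1-|\cos(yZ)|^{2a}\big]\frac{dy}{y^{1+q}}
=\int_0^\infty\EE\big[1-(1+Z^2\tanh^2y)^{-a}\big]\frac{dy}{y^{1+q}} .
\]
Bernoulli's inequality and the concavity of $\tanh$ on $[0,\infty)$ give
\[
(1+Z^2\tanh^2y)^a\ \ge\ 1+aZ^2\tanh^2y\ \ge\ 1+Z^2\tanh^2(\sqrt a\,y).
\]
After substituting $y'=\sqrt a\,y$, the last integral is thus at least $a^{q/2}\,\EE|Z|^qJ(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:khinchin}]
We use induction on the number of nonzero entries of $w$. If there is at most one, equality holds. Otherwise let $w_j$ be an entry of largest magnitude. The sign $\sigma_j$ is independent of $\bc w_{-j}$, so \eqref{eq:split} gives
\begin{equation}\label{eq:popsplit}
\Phi(w)\ \ge\ |w_j|^q+(1-2p)\,\Phi(w_{-j}).
\end{equation}

\emph{Case $q=0$.} If $\gamma=1-2p$, the claim follows from \eqref{eq:popsplit} and the induction hypothesis. If $\xi$ has no nonzero atom, then $\bc w\ne0$ almost surely on the event that $c_k w_k\neq0$ for some $k$. This event has probability at least $2p-p^2$. Since $m=p$, we get $\Phi(w)\ge2-p=1+\gamma$.

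\emph{Case $q>0$ and $|w_j|\ge\|w_{-j}\|$.} By induction $\Phi(w_{-j})\ge\|w_{-j}\|^q$. The claim follows from \eqref{eq:popsplit} and \eqref{eq:two}.

\emph{Case $q>0$ and $|w_j|<\|w_{-j}\|$.} Normalize $\|w\|=1$ and drop the zero entries. Then $a_k=1/(2w_k^2)\ge1$ for all $k$. Let $V$ have the law of $\xi$ given $\xi\ne0$, let $\xi'$ be an independent copy of $\xi$, and set $\chi(t)=\EE e^{2it\xi}$ and $\theta=4p(1-p)\le1$. Keeping only the event that exactly one of $\xi,\xi'$ is nonzero, we get
\[
|\chi(t)|^2=1-2\,\EE\sin^2\big(t(\xi-\xi')\big)\ \le\ (1-\theta)+\theta\,\EE\cos^2(tV).
\]
By Jensen's inequality, $1-|\chi(t)|^{2a}\ge\theta\,\EE[1-|\cos(tV)|^{2a}]$ for $a\ge1$. Together with the AM--GM inequality with weights $w_k^2$, this gives
\[
2\,\EE\sin^2(t\,\bc w)\ \ge\ 1-\prod_k|\chi(tw_k)|\ \ge\ \sum_kw_k^2\big(1-|\chi(tw_k)|^{2a_k}\big)
\ \ge\ \theta\sum_kw_k^2\,\EE\big[1-|\cos(tw_kV)|^{2a_k}\big].
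\]
We integrate against $t^{-1-q}\,dt$ and apply Lemma~\ref{lem:J}:
\[
2J(1)\,m\,\Phi(w)\ \ge\ \theta\,\EE|V|^q\sum_kw_k^2\,|w_k|^qJ(a_k)\ \ge\ \theta\,\EE|V|^q\,2^{-q/2}J(1).
\]
Since $\theta\,\EE|V|^q=4(1-p)m$, this says that $\Phi(w)\ge2^{1-q/2}(1-p)=1+\gamma$. The claim follows because $\off(w)\le1$.
\end{proof}

\section{Global Minimizer for Arbitrary DAGs}\label{app:all}

We prove Theorem~\ref{th:all}. We first transfer Lemma~\ref{lem:khinchin} to the sample. Hadamard's inequality then shows that any competitor of $\A$ almost permutes and rescales the root causes. Finally, we use acyclicity to exclude both effects.

\subsection{Concentration}

Let $P_n$ denote the average over the rows $\bc^{(1)},\dots,\bc^{(n)}$ of $\bC$, and $P$ the expectation over one row. We use three standard results, in which $c_1$ is an absolute constant and $t>0$.
\begin{itemize}
\item[(T1)] \emph{Relative deviations} \citep[Theorem~5.1, with Sauer's lemma]{bbl}. Consider a class of sets of VC dimension at most $v\le n$, and let $\alpha=(v\log(2en/v)+t)/n$. With probability at least $1-8e^{-t}$, all sets $S$ in the class satisfy $|P_nS-PS|\le c_1(\sqrt{\alpha PS}+\alpha)$.
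\item[(T2)] \emph{Talagrand's inequality} \citep{bousquet}. Let $Z=\sup_f|P_nf|$ over a separable class of functions with $Pf=0$, $Pf^2\le v$ and $|f|\le b$. With probability at least $1-e^{-t}$, we have $Z\le c_1(\EE Z+\sqrt{vt/n}+bt/n)$.
\item[(T3)] \emph{Symmetrization and contraction} \citep[Lemma~6.3 and Theorem~4.12]{lt}. Let $g$ be $1$-Lipschitz with $g(0)=0$, let $\sigma(\bc)\in\{\pm1\}$, let $y(\bc)$ be a bounded vector, and let $T$ be a bounded set of vectors. For convex increasing $\Psi\ge0$ and independent uniform signs $r_\ell$,
\[
\EE\,\Psi\Big(\sup_{u\in T}\big|(P_n-P)\,\sigma g(\langle y,u\rangle)\big|\Big)\le
\EE\,\Psi\Big(\frac4n\sup_{u\in T}\Big|\sum_{\ell=1}^n r_\ell\langle y(\bc^{(\ell)}),u\rangle\Big|\Big).
\]
\end{itemize}

For $1\le j\le d$ let $\mathcal V_j=\{u\in\RR^d:u_j=0\}$ and $\beta_j=1-2p$. Also set $\mathcal V_0=\RR^d$ and $\sigma_0=\beta_0=1$. Define
\[
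\hPhi_j(u)=\frac1m\,P_n\big[\sigma_j(\bc)\,|\bc u|^q\big],\qquad \hPhi=\hPhi_0,\qquad \mu_j=\hPhi(e_j).
\]
For $u\in\mathcal V_j$ the sign $\sigma_j$ is independent of $\bc u$, so $\EE\hPhi_j(u)=\beta_j\Phi(u)$. Averaging \eqref{eq:split} over the sample gives
\begin{equation}\label{eq:empsplit}
\hPhi(w)\ \ge\ \mu_j|w_j|^q+\hPhi_j(w_{-j})\qquad(1\le j\le d).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\epsilon=\gamma/10$. Under the assumptions of Theorem~\ref{th:all}, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\sum_{j=1}^d(\mu_j-1)^2\le\epsilon^2\qquad\text{and}\qquad
|\hPhi_j(u)-\beta_j\Phi(u)|\le\epsilon\,\Phi(u)\quad(0\le j\le d,\ u\in\mathcal V_j).
\end{equation}
\end{lemma}
\begin{proof}
Let $t=\log(12(d+1)/\delta)$. By \eqref{eq:n}, choosing $c_0$ large makes $n$ an arbitrarily large constant multiple of $L(d+\sqrt d\,t)/(\epsilon^2\nu)$.

For the first claim, apply (T2) to the functions $\sum_ju_j(|c_j|^q-m)$ with $\|u\|=1$. They have variance at most $m$ and are bounded by $\sqrt d$. Here $Z=m(\sum_j(\mu_j-1)^2)^{1/2}$ and $\EE Z\le\sqrt{dm/n}$. Since $m\ge\nu$, we obtain $Z\le\epsilon m$.

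For the second claim fix $j$. By homogeneity we may assume $\|u\|=1$, and then $m\Phi(u)\ge\nu$ by Lemma~\ref{lem:khinchin}. Write $|x|^q=b(x)+g(x)$, where $b(x)=\min(|x|^q,1)$ if $q<1$ and $b=0$ if $q=1$. In both cases $g$ is nonnegative and $1$-Lipschitz, with $g(0)=0$.

\emph{The bounded part.} Let $q<1$. We have $b(x)=\int_0^1\mathbf 1\{|x|^q>z\}\,dz$. Each set $\{\bc:\sigma_j(\bc)=\pm1,\ |\bc u|^q>z\}$ is the intersection of one of two fixed sets with a union of two half-spaces. These sets therefore have VC dimension $O(d)$. We apply (T1), integrate over $z$, and use Jensen's inequality:
\[
|(P_n-P)\,\sigma_jb(\bc u)|\ \le\ 2c_1\big(\sqrt{\alpha\, m\Phi(u)}+\alpha\big)\ \le\ \tfrac\epsilon3\,m\Phi(u).
\]
The last step holds because $\alpha$ is a small multiple of $\epsilon^2\nu$. This is the only place where the logarithm in $L$ is needed.

\emph{The Lipschitz part.} Let $f_u=\sigma_j(\bc)\,(g(\bc u)-\EE g(\bc u))$. Then
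\begin{equation}\label{eq:center}
(P_n-P)\,\sigma_jg(\bc u)=P_nf_u+(P_n\sigma_j-\beta_j)\,\EE g(\bc u).
\end{equation}
We have $Pf_u=0$, $Pf_u^2\le\Var(\bc u)\le\nu$, and $|f_u|\le\sqrt d$. By (T3), the expected supremum of the magnitude of the left side of \eqref{eq:center} is at most $4\sqrt{d\nu/n}$. For the last term of \eqref{eq:center} it is at most $\sqrt{d\nu/n}$, since $\EE g(\bc u)\le\EE\|\bc\|\le\sqrt{d\nu}$. Hence $\EE\sup_u|P_nf_u|\le5\sqrt{d\nu/n}$, and (T2) gives $\sup_u|P_nf_u|\le\epsilon\nu/3$.

By Hoeffding's inequality, $|P_n\sigma_j-\beta_j|\le\sqrt{2t/n}\le\epsilon/3$ with probability at least $1-2e^{-t}$. Also $\EE g(\bc u)\le m\Phi(u)$. So \eqref{eq:center} has magnitude at most $\frac{2\epsilon}3m\Phi(u)$.

Adding the two parts proves the second claim. The total failure probability is at most $(11(d+1)+1)e^{-t}\le\delta$.
\end{proof}

The next lemma is the sample version of Lemma~\ref{lem:khinchin}. It holds with equality on the coordinate axes, which is what exact recovery requires.

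\begin{lemma}\label{lem:empirical}
Let $q>0$, assume \eqref{eq:event}, and let $\mb D=\operatorname{diag}(\mu_1^{1/q},\dots,\mu_d^{1/q})$. Then
\[
\hPhi(w)\ \ge\ \|\mb Dw\|^q+\frac\gamma2\off(\mb Dw)^q\qquad\text{for all }w\in\RR^d .
\]
\end{lemma}
\begin{proof}
Let $z=\mb Dw$ and let $z_j$ be an entry of largest magnitude. Since all $\mu_k\le1+\epsilon$, we have $\|w\|^q\ge(1-\epsilon)\|z\|^q$ and $\|w_{-k}\|^q\ge(1-\epsilon)\|z_{-k}\|^q$ for all $k$. Recall also that $1-2p\ge\gamma>\epsilon$.

If $|z_j|\ge\off(z)$, then \eqref{eq:empsplit}, \eqref{eq:event}, Lemma~\ref{lem:khinchin} and \eqref{eq:two} give
\[
\hPhi(w)\ \ge\ |z_j|^q+(1-2p-2\epsilon)\off(z)^q\ \ge\ \|z\|^q+(\gamma-2\epsilon)\off(z)^q .
\]
Otherwise $\|z\|^q\le\sqrt2\off(z)^q$. Then \eqref{eq:event} and Lemma~\ref{lem:khinchin} give
\[
\hPhi(w)\ \ge\ (1-2\epsilon)\big(\|z\|^q+\gamma\off(z)^q\big)\ \ge\ \|z\|^q+(\gamma-5\epsilon)\off(z)^q .\qedhere
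\]
\end{proof}

\subsection{Uniqueness}

For $\A,\B\in\DD$ let $\M=\bU(\I-\B)$. Without noise, $\X(\I-\B)=\bC\M$, and so $\|\X_j-\X\B_j\|_q^q=nm\,\hPhi(\M_j)$. Clearly $\B=\A$ if and only if $\M=\I$. Here and in Appendix~\ref{app:sparse} we label the nodes in a topological order of $\B$. Thus $\B$ is strictly upper triangular, while $\A$ need not be.

\begin{lemma}\label{lem:minors}
All leading principal minors of $\M$ equal $1$. In particular, if each column of $\M$ has only one nonzero entry, then $\M=\I$.
\end{lemma}
\begin{proof}
Since $\I-\B$ is upper triangular, the leading $k\times k$ block of $\M$ is the product of the leading blocks of $\bU$ and $\I-\B$. Each of the latter two matrices is unit triangular in some order of the nodes, so all of its principal minors equal $1$. The second claim follows by induction over the columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
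Assume \eqref{eq:event}, an event that does not involve $\A$. We must show that each of the inequalities
\[
\sum_j\hPhi(\M_j)\le\sum_j\mu_j\qquad\text{and}\qquad\prod_j\hPhi(\M_j)\le\prod_j\mu_j
\]
implies $\M=\I$. By Lemma~\ref{lem:minors}, it suffices to show that each column of $\M$ has only one nonzero entry.

\emph{The case $q=0$.} If $w$ has at least two nonzero entries, then $\hPhi(w)\ge(1-\epsilon)(1+\gamma)>1+\epsilon\ge\max_k\mu_k$. Since $\M$ is invertible, there is a permutation $\pi$ such that entry $\pi(j)$ of $\M_j$ is nonzero for all $j$. Hence $\hPhi(\M_j)\ge\mu_{\pi(j)}>0$, and the first inequality is strict unless $\M_j$ has only one nonzero entry. This settles both the sum and the product.

\emph{The product for $q>0$.} Let $\bG=\mb D\M$, $x_j=\|\bG_j\|^q$ and $o_j=\off(\bG_j)^q$. Lemma~\ref{lem:empirical} and Hadamard's inequality give
\begin{equation}\label{eq:had}
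\hPhi(\M_j)\ge x_j+\tfrac\gamma2o_j,\qquad \prod_jx_j\ge|\det\bG|^q=\prod_j\mu_j .
\end{equation}
So the inequality for the product forces all $o_j=0$.

\emph{The sum for $q>0$.} Let $\psi(x)=x-1-\log x\ge0$, and note that $\psi(x)\le(x-1)^2$ for $x\ge1/2$. The inequality for the sum and \eqref{eq:had} give
\[
\sum_j\psi(x_j)+\frac\gamma2\sum_jo_j\ \le\ \sum_j\psi(\mu_j)\ \le\ \epsilon^2 .
\]
Hence $x_j\le2$ for all $j$, and $\sum_jo_j\le\zeta$, where $\zeta=\gamma/50\le0.02$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
g_{kk}\text{ is an entry of }\bG_k\text{ of largest magnitude}\qquad\text{and}\qquad|g_{kk}|^q\ge\mu_k-2\zeta o_k .
\end{equation}
Write the leading $k\times k$ block of $\bG$ as $\left(\begin{smallmatrix}\mb T&b\\ a^\top&g_{kk}\end{smallmatrix}\right)$. For $k=1$ the terms involving $\mb T,a,b$ below are absent.

Let $R$ be the Euclidean norm of all off-diagonal entries in the first $k-1$ columns of $\bG$. By the induction hypothesis, $R^q\le\sum_{j<k}o_j\le\zeta$, and $|g_{jj}|^q\ge0.8$ for $j<k$. Therefore $\|a\|^q\le\zeta$. The smallest singular value of $\mb T$ is at least $\min_{j<k}|g_{jj}|-R$. By subadditivity its $q$th power is at least $0.8-\zeta$, so $\|\mb T^{-1}\|^q\le2$.

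By Lemma~\ref{lem:minors}, the ratio of the $k$th to the $(k-1)$st leading minor of $\bG$ is $\mu_k^{1/q}$. This ratio is the Schur complement $g_{kk}-a^\top\mb T^{-1}b$. Hence
\begin{equation}\label{eq:schur}
|g_{kk}|^q\ \ge\ \mu_k-2\zeta\,\|b\|^q .
\end{equation}
First we use $\|b\|^q\le x_k\le2$, which gives $|g_{kk}|^q\ge0.82>o_k$. So $g_{kk}$ has the largest magnitude in its column. This in turn gives $\|b\|^q\le o_k$, and \eqref{eq:schur} yields \eqref{eq:ind}.

Finally, \eqref{eq:had} and \eqref{eq:ind} give
\[
\sum_k\mu_k\ \ge\ \sum_k\hPhi(\M_k)\ \ge\ \sum_k\mu_k+\Big(\frac\gamma2-2\zeta\Big)\sum_ko_k .
\]
Since $\gamma/2>2\zeta$, all $o_k$ vanish.
\end{proof}

\section{Sparse DAGs and Noise}\label{app:sparse}

We prove Theorem~\ref{th:sparse}. Now $q=1$, $m=\nu$ and $0<\gamma<1/2$. With $O(\log d)$ samples the sum $\sum_j(\mu_j-1)^2$ is not small, so the previous argument does not apply. Instead we add a correction to the loss of each node. The corrections sum to zero, and they make a node-by-node comparison possible.

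\subsection{A growth inequality for each node}

For $\B\in\DD$ let $\rho_j$ be the distance from $\bU_j$ to $\mathcal W_j=\operatorname{span}(\bU_1,\dots,\bU_{j-1})$. Then
\begin{equation}\label{eq:rho}
\sum_j\log\rho_j=0,\qquad\text{and}\qquad \rho_j\le1\ \text{ if $\B_j$ and $\A_j$ have the same support.}
\end{equation}
The first claim holds because $\prod_j\rho_j=|\det\bU|=1$. For the second, the parents of $j$ in $\A$ then precede $j$, so $\bU_j-e_j=\bU\A_j\in\mathcal W_j$.

\begin{lemma}\label{lem:growth}
Let $\A$ be $(s,K)$-bounded, $f(w)=\|w\|+\gamma\off(w)$ and $\kappa=\gamma/(40K^2)$. For all $\B\in\DD$ and all $j$,
\[
f(\M_j)-1-\log\rho_j\ \ge\ \kappa\,\|\M_j-e_j\| .
\]
\end{lemma}
\begin{proof}
Write $w=\M_j$, $x=\|w\|$, $o=\off(w)$ and $\rho=\rho_j$. Since $w-\bU_j=-\bU\B_j\in\mathcal W_j$, the vectors $w$ and $\bU_j$ have the same component orthogonal to $\mathcal W_j$. The unit vector $y$ along this component satisfies
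\begin{equation}\label{eq:col}
\langle w,y\rangle=\langle\bU_j,y\rangle=\rho .
\end{equation}
In particular $\rho\le x$. The left side of the claim is thus a sum of three nonnegative terms,
\[
T=\psi(x)+\log(x/\rho)+\gamma o .
\]
Entry $(j,j)$ of the identity $(\I-\A)\M=\I-\B$ reads
\begin{equation}\label{eq:row}
w_j-\sum_{k\ne j}a_{jk}w_k=1,\qquad\text{where }\ 1+\sum_{k\neq j}a_{jk}^2\le K^2 .
\end{equation}
Let $w_i$ be an entry of largest magnitude. If $i=j$, then \eqref{eq:row} gives $(w_j-1)^2\le(K^2-1)o^2$. So $\|w-e_j\|\le Ko\le KT/\gamma$, which proves the claim.

Now let $i\ne j$. We show that $T\ge\gamma/(16K^2)$. Node $i$ cannot be both a child and an ancestor of $j$ in $\A$, so $a_{ji}=0$ or $u_{ij}=0$.

If $a_{ji}=0$, then $w_i$ does not appear in \eqref{eq:row}. Hence $1\le Ko$ and $T\ge\gamma/K$.

If $u_{ij}=0$, then $|\langle\bU_j,w\rangle|\le Ko$. By \eqref{eq:col} we can write $y=(\rho/x^2)w+y'$, where $y'\perp w$ and
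\[
\|y'\|^2=1-\rho^2/x^2\le2\log(x/\rho)\le2T .
\]
Taking the inner product with $\bU_j$ gives
\begin{equation}\label{eq:contra}
\rho\ \le\ Ko/x+K\sqrt{2T}.
\end{equation}
Suppose that $T<\gamma/(16K^2)$. Then $o<1/(16K^2)$. Also $x>2/3$, because $\psi(2/3)>1/16$. Hence $\rho\ge xe^{-T}>0.6$. But the right side of \eqref{eq:contra} is less than $3/32+1/\sqrt8<0.5$, a contradiction.

So $T\ge\gamma/(16K^2)$ whenever $i\neq j$. Since also $T\ge\psi(x)\ge x/2-\log2$, we conclude that
\[
\|w-e_j\|\ \le\ x+1\ \le\ 2T+2.4\ \le\ 40K^2T/\gamma .\qedhere
\]
\end{proof}

\subsection{Concentration with few samples}

\begin{lemma}\label{lem:conc2}
Fix $0\le j\le d$, $\tau\in(0,1]$, and vectors $z_1,\dots,z_k\in\mathcal V_j$ of norm at most $K$. With probability at least $1-2(k+1)\exp(-n\nu\tau^2/(64K^2))$, for all $v\in\RR^k$ the vector $u=\sum_iv_iz_i$ satisfies
\[
|\hPhi_j(u)-\beta_j\Phi(u)|\ \le\ \tau\big(\|v\|_1+\Phi(u)\big).
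\]
\end{lemma}
\begin{proof}
Define $y(\bc)\in\RR^{k+1}$ by $y_0=\nu$ and $y_i=(\bc-\EE\bc)z_i$ for $i\geq1$. Then $\bc u=\sum_{i=0}^kv_iy_i$, where $v_0=\EE[\bc u]/\nu$ satisfies $|v_0|\le\Phi(u)$. By homogeneity it suffices to show that
\[
Z=\sup_{v'\in\RR^{k+1},\,\|v'\|_1\le1}\big|(P_n-P)\,\sigma_j\,|\langle y,v'\rangle|\big|\ \le\ \tau\nu .
\]
Let $\theta=\tau/(8K^2)$. For $i\ge1$, the variable $\theta y_i$ is a sum of independent centered terms of magnitude at most $1$, with total variance at most $\theta^2\nu K^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\EE\cosh(\theta y_i)\le e^{\theta^2\nu K^2}$. This bound also holds for $i=0$. Now (T3) gives
\[
\EE e^{n\theta Z/4}\ \le\ \EE\exp\Big(\theta\max_i\Big|\sum_\ell r_\ell\,y_i(\bc^{(\ell)})\Big|\Big)\ \le\ 2(k+1)\,e^{n\theta^2\nu K^2}.
\]
Markov's inequality finishes the proof, as $\theta^2K^2-\theta\tau/4=-\tau^2/(64K^2)$.
\end{proof}

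\subsection{Proof of Theorem~\ref{th:sparse}}

Set $\tau=\lambda/\nu$. Then $\tau\le\kappa/(30K\sqrt s)$, and in particular $\tau<1-2p$. For each node $j$ we apply Lemma~\ref{lem:conc2} twice: to $\hPhi_j$ with the vectors $(\bU_1)_{-j},\dots,(\bU_d)_{-j}$, and to $\hPhi_0$ with the vectors $e_j,\bU_1,\dots,\bU_d$. By \eqref{eq:n2} and $4d(d+2)\le8d^2$, all $2d$ conclusions hold with probability at least $1-\delta$. The rest of the proof is deterministic.

Fix $\B\in\DD$ and a node $j$. Let $v=\B_j-\A_j$, $w=\M_j=e_j-\bU v$ and $h=\|w-e_j\|$. Since $v=(\I-\A)(e_j-w)$, we have $\|v\|\le Kh$. The conclusions of Lemma~\ref{lem:conc2}, together with $\Phi\ge f$ from Lemma~\ref{lem:khinchin}, give
\begin{align}
|\mu_j-1|&\le2\tau,\label{eq:c1}\\
\hPhi_j(w_{-j})&\ge(1-2p-\tau)\|w_{-j}\|-\tau\|v\|_1,\label{eq:c2}\\
\hPhi(w)&\ge(1-\tau)f(w)-\tau-\tau\|v\|_1.\label{eq:c3}
\end{align}

\mypar{The noise-free loss} We claim that
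\begin{equation}\label{eq:anchor}
\hPhi(w)-\mu_j\ \ge\ f(w)-1-11\tau h-\tau\|v\|_1 .
\end{equation}
If $h\le1/2$, then $w_j\ge1/2\ge\|w_{-j}\|$. By \eqref{eq:empsplit}, \eqref{eq:c1} and \eqref{eq:c2},
\[
\hPhi(w)-\mu_j\ \ge\ \mu_j(w_j-1)+\hPhi_j(w_{-j})\ \ge\ w_j-1+(1-2p)\|w_{-j}\|-3\tau h-\tau\|v\|_1 ,
\]
and \eqref{eq:two} gives \eqref{eq:anchor}. If $h>1/2$, then \eqref{eq:c1} and \eqref{eq:c3} give
\[
\hPhi(w)-\mu_j\ \ge\ f(w)-1-\tau(f(w)+3)-\tau\|v\|_1 .
\]
In this case $f(w)+3\le\frac32(1+h)+3\le11h$, so \eqref{eq:anchor} holds again.

\mypar{Noise and regularizer} Write $F(\B)=\sum_jF_j(\B_j)$, where $F_j(b)=\frac1{2n}\|\X_j-\X b\|_1+\lambda\|b\|_1$. Let $z$ be column $j$ of $\N(\I-\A)=\N_c+\N_x(\I-\A)$, so that $\|z\|_1=n\eta_j$. From $\X=\bC\bU+\N$ we get
\[
\X_j-\X\A_j=\bC_j+z,\qquad \X_j-\X\B_j=\bC w+z-\N v .
\]
By assumption $\|\N v\|_1\le n\lambda\|v\|_1$. Since $\A_j$ has at most $s$ nonzero entries,
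\[
\|\B_j\|_1-\|\A_j\|_1\ \ge\ \|v\|_1-2\sqrt s\,\|v\|\ \ge\ \|v\|_1-2K\sqrt s\,h .
\]
Therefore
\[
F_j(\B_j)-F_j(\A_j)\ \ge\ \frac\nu2\big(\hPhi(w)-\mu_j\big)-\eta_j+\frac\lambda2\|v\|_1-2\lambda K\sqrt s\,h .
\]
We insert \eqref{eq:anchor} and Lemma~\ref{lem:growth}. The terms in $\|v\|_1$ cancel, because $\nu\tau=\lambda$. The coefficient of $h$ is $\frac\nu2(\kappa-11\tau-4\tau K\sqrt s)\ge\nu\kappa/4$. Using $h\ge\|v\|/K$ and $\Gamma=4K/(\nu\kappa)$, we arrive at
\begin{equation}\label{eq:node}
F_j(\B_j)-F_j(\A_j)\ \ge\ \frac\nu2\log\rho_j+\frac1\Gamma\|\B_j-\A_j\|-\eta_j .
\end{equation}

\mypar{Part (a)} Sum \eqref{eq:node} over $j$ and use \eqref{eq:rho}.

\mypar{Part (b)} Let $\B$ minimize $F$ over $\DD_\omega$, and let $S_0$ be the set of nodes $j$ for which $\B_j$ and $\A_j$ have different supports. Given $S\supseteq S_0$, let $\B'$ be obtained from $\B$ by replacing the columns in $S$ with those of $\A$. Then $\B'$ has the edges of $\A$, so $\B'\in\DD_\omega$. By \eqref{eq:rho}, we have $\sum_{j\in S}\log\rho_j=-\sum_{j\notin S}\log\rho_j\ge0$. Summing \eqref{eq:node} over $S$ gives
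\[
0\ \ge\ F(\B)-F(\B')\ \ge\ \sum_{j\in S}\Big(\frac1\Gamma\|\B_j-\A_j\|-\eta_j\Big).
\]
For $j\in S_0$ we have $\|\B_j-\A_j\|\ge\omega>\Gamma\eta_j$. Taking $S=S_0$ thus shows that $S_0$ is empty. Taking $S=\{j\}$ then gives $\|\B_j-\A_j\|\le\Gamma\eta_j$. \qed

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Let $j$ be a node without children. The other $d-1$ columns of $\X$ are linearly dependent, so $\X v=0$ for some $v\ne0$ with $v_j=0$. Adding $v$ to $\A_j$ gives a different acyclic matrix with the same loss.

(b) Let $k=\lfloor d/2\rfloor$. Include each edge $2i-1\to2i$, for $i\le k$, independently with probability $1/2$ and with weight $1$. All resulting DAGs are $(1,2)$-bounded. Let $Z$ be the number of $i\le k$ with $\bC_{2i-1}=0$. For such $i$ the data do not depend on whether the edge is present. Hence any estimator succeeds with probability at most
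\[
\EE\,2^{-Z}=\big(1-\tfrac12(1-p)^n\big)^k\le e^{-k(1-p)^n/2}.
\]
If this is at least $1/2$, then $(1-p)^n\le2/k$. The claim follows from $1-p\ge e^{-2p}$.

(c) Let $\A$ have the single edge $1\to2$ with weight $-1$. A sample then has $x_2=c_2-c_1$, and $x_i=c_i$ for $i\ne2$. Let $\B$ have edges into node $1$ only, with $b_{21}=-1/2$ and $b_{i1}=1/(2p(d-2))$ for $i\ge3$. Its root causes at nodes $1$ and $2$ are
\[
\frac12\Big(c_1+c_2-\frac1{p(d-2)}\sum_{i\ge3}c_i\Big)\qquad\text{and}\qquad c_2-c_1,
\]
and the others are the true ones. As $d\to\infty$, the expected loss at these two nodes tends to
\[
\tfrac12\big(p^2+(1-p)^2\big)+2p(1-p)=\tfrac12+p-p^2 .
\]
For $\A$ it is $2p$, which is larger when $p>(\sqrt3-1)/2$. Fix a large enough $d$ and apply the law of large numbers.
\end{proof}

\end{document}
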